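# Competition Scores: A Short Proof of the Competition Threshold Theory by Leave-One-Out Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous diffusion language models corrupt a token embedding until other tokens outrank it. The Competition Threshold Theory of Jia et al. determines when each competitor overtakes the source and predicts the resulting retention curves. We give a shorter, self-contained proof of this theory. Each competitor receives one score, linear in the noise, and the rank counts the scores above a moving level. The error bounds for the predicted curves, which form the longest part of the original argument, then follow from a two-line leave-one-out inequality. This replaces a covariance expansion, a generating-function integral, a truncation with a Chernoff bound, and two conditioning corrections. The resulting bounds imply the original ones for all parameter values. We also prove temporal compression without assuming near-orthogonal embeddings. The basic threshold law was already elementary, and there our gain is small.

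## 1 Introduction

A continuous diffusion language model learns to recover tokens from noisy embeddings. Its noise schedule should therefore reflect when a token stops being recognizable from its own state. A natural measure of recognizability is the rank of the source among all tokens, ordered by cosine similarity to that state.

Prior works compute top-1 retention and expected rank for one-hot vectors [2], or give sufficient conditions for recovery on the sphere [3, 4]. Jia et al. [1] describe the whole rank process by pairwise thresholds. They label no statement as a theorem. We take their main result to be the threshold law (their Proposition 1) together with its consequences: their Proposition 2, Corollary 1 and Eqs. (3)–(17), and the appendix error bounds that make those approximations precise. We call this whole package the *Competition Threshold Theory*, and we know of no other proof of it.

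In this paper, we normalize each comparison so that the source contributes the same amount to all of them. This gives the thresholds and the Gaussian decomposition at once (Sec. 3.1), and the results on trajectories follow (Sec. 3.2). The remaining task is to replace two dependent random counts by their means inside a ratio, conditionally on the denominator being positive. One inequality does this for both linear and logarithmic retention (Sec. 3.3).

Our contributions are as follows:

- We derive the threshold law and its Gaussian form from one identity, with no separate treatment of signs, the noisy endpoint or antipodal tokens.
- We prove directly that top-1 identity is lost in a narrow terminal window, for every well-separated vocabulary.
- We replace the error analysis of the retention predictions by a much shorter argument with sharper bounds. This is the main simplification.

## 2 Related Work

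### 2.1 Token Identity in Continuous Diffusion

CANDI [2] gives exact formulas for identity corruption and rank degradation of one-hot vectors, and a pairwise Gaussian formula for embeddings. Deschenaux and Gulcehre [3] obtain a recovery threshold for random unit embeddings by a union bound, and Oba et al. [4] adapt it to anisotropic embeddings. These analyses do not treat the normalized rank statistics of [1]. The positive part of our score already appears in [1, App. A.2], where it describes the first overtaking event.

### 2.2 Decoding under Gaussian Noise

Top-1 retention is the probability of correctly decoding a spherical code. Polyhedral decision regions and union bounds are classical in that setting; see, for example, [5]. Tillich and Zémor [6] derive a sharp decoding threshold from Gaussian isoperimetry. Our bound on the transition width is an elementary form of the same phenomenon, proved by the rotation argument of Maurey and Pisier [7].

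### 2.3 Ratios of Bernoulli Sums

Removing one summand is a standard step in Chen's method for Poisson approximation [8]. Dai and Li [10] and Wang and Dai [11] apply it to ratios in image segmentation, building on inverse-moment formulas of Chao and Strawderman [9]. The inverse-moment estimate we need is a slightly weaker case of one recorded in [11, Theorem 2]. We claim no novelty for these tools, and we prove them in the form we use. Controlling the logarithmic Jensen gap by an inverse moment follows [1].

## 3 Theoretical Analysis

### 3.1 Competition Threshold Theory

**Competition scores.** Let $e_1,\dots,e_V\in\mathbb R^d$ be nonzero embeddings with distinct directions $u_j=e_j/\|e_j\|$, and let $N=V-1\ge1$. Fix a source $i$ and a nonzero state $s=\alpha e_i+\beta z$ with $\alpha,\beta\ge0$. Put
$$a_{ij}=u_i^\top u_j,\qquad b_j=u_j^\top z,\qquad \kappa=\frac{\beta}{\alpha\|e_i\|}\in[0,\infty],$$
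with the conventions $1/0=\infty$ and $1/\infty=0$. A candidate $j\ne i$ *overtakes* the source if $u_j^\top s>u_i^\top s$. The rank $r_i(\kappa)$ is one plus the number of such candidates. All sums and extrema over $j$ exclude $i$.

Define $v_j=(u_j-u_i)/(1-a_{ij})$ and the *score* $x_j=v_j^\top z$. Then
$$v_j^\top u_i=-1,\qquad \|v_j\|^2=\frac{2}{1-a_{ij}}.\tag{1}$$
The threshold of [1] is $\tau_{ij}=1/\max(x_j,0)$. It equals $(1-a_{ij})/(b_j-b_i)$ if $b_j>b_i$, and is infinite otherwise.

**Proposition 1 (Competition thresholds).** *For every $\kappa\in[0,\infty]$,*
$$j\text{ overtakes the source}\iff x_j>1/\kappa\iff\kappa>\tau_{ij}.\tag{2}$$
*Hence $r_i(\kappa)=1+\sum_j\mathbb I\{\tau_{ij}<\kappa\}$ is non-decreasing, and it equals $1$ exactly when $\kappa\le\kappa^*:=\min_j\tau_{ij}$.*

*Proof.* Overtaking means $v_j^\top s>0$, and $v_j^\top s=\beta x_j-\alpha\|e_i\|$ by (1). This is the first equivalence. Taking reciprocals in $[0,\infty]$ gives the second, and counting gives the rest. ∎

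**Pairwise overtaking.** For random $z$, write $p_{ij}(\kappa)=\Pr[\tau_{ij}<\kappa]$ and $P_{\rm raw}(\kappa)=\Pr[r_i(\kappa)=1]$. For any noise law, Proposition 1 and the union bound give
$$1-P_{\rm raw}(\kappa)\le\sum_jp_{ij}(\kappa)=\mathbb E[r_i(\kappa)]-1.\tag{3}$$
For a random source, average over $i$.

Now let $z\sim\mathcal N(0,I_d/d)$, and set
$$h=\sqrt d/\kappa,\qquad Y=\sqrt d\,u_i^\top z,\qquad X_j=\sqrt d\,(v_j+u_i)^\top z.$$
By (1), $v_j+u_i$ is orthogonal to $u_i$. Thus $Y\sim\mathcal N(0,1)$ is independent of the centered Gaussian vector $(X_j)_j$, and
$$j\text{ overtakes}\iff X_j-Y>h,\qquad \operatorname{Var}X_j=\frac{1+a_{ij}}{1-a_{ij}}.\tag{4}$$
Write $\phi,\Phi,\bar\Phi$ for the standard Gaussian density, distribution function and tail. Since $\operatorname{Var}(X_j-Y)=2/(1-a_{ij})$,
$$p_{ij}(\kappa)=\bar\Phi\Big(\frac1\kappa\sqrt{\frac{d(1-a_{ij})}{2}}\Big).\tag{5}$$

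Besides this exact model, [1] studies two surrogates, in which the scores are $x_j=(X_j-Y)/\sqrt d$ by definition. The *independent-residual model* makes the $X_j$ independent and keeps their variances. The *near-orthogonal model* also sets every $a_{ij}=0$. Equations (3)–(5) hold in all three models.

**Preservation guarantee.** Let $\Delta=d(1-\max_ja_{ij})$ and $\delta\in(0,1)$. By (3) and (5),
$$1-P_{\rm raw}(\kappa)\le N\bar\Phi\big(\sqrt{\Delta/2}\,/\kappa\big)\le Ne^{-\Delta/(4\kappa^2)}.\tag{6}$$
Therefore $P_{\rm raw}(\kappa)\ge1-\delta$ whenever $\kappa$ is at most either of
$$\kappa^{\rm bd}_\delta=\frac{\sqrt{\Delta/2}}{\bar\Phi^{-1}(\delta/N)},\qquad L_\delta=\sqrt{\frac{\Delta}{4\ln(N/\delta)}}.$$
As in [1, App. A.9], the first requires $\delta/N<1/2$. The bounds $\phi(t+1)\le\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$ show that $L_\delta\le\kappa^{\rm bd}_\delta$ and that their ratio tends to $1$ as $\delta/N\to0$.

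### 3.2 Retention along a Trajectory

**Retention statistics.** In this paragraph the laws of the source and the noise are arbitrary. Let $\kappa(\gamma)$ be non-decreasing on $[0,1]$. Write $M=r_i(\kappa(\gamma))-1$ for the current overtaking count and $T$ for its value at $\gamma=1$. Then $M\le T$ by Proposition 1. Let $g(x)=\ln(1+x/2)$, and suppose that $E=\{T>0\}$ has positive probability. On $E$, put
$$q=1-\frac MT,\qquad q_{\log}=1-\frac{g(M)}{g(T)}.$$
The statistics $P$, $Q$ and $Q_{\log}$ are the means of $\mathbb I\{M=0\}$, $q$ and $q_{\log}$ given $E$. Since $P_{\rm raw}=\Pr(E^c)+\Pr(E)P$, we have $0\le P_{\rm raw}-P\le\Pr(E^c)$.

**Proposition 2 (Ordering and factorization).**

1. *On $E$, $\mathbb I\{M=0\}\le q_{\log}\le q$. Hence $P\le Q_{\log}\le Q$.*
2. *For $\eta\in(0,1)$, $q\le\eta$ is equivalent to $M\ge(1-\eta)T$, and $q_{\log}\le\eta$ is equivalent to $M\ge2[(1+T/2)^{1-\eta}-1]$.*
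3. *Among deterministic schedules with $\kappa(1)=\infty$, neither $T$ nor $E$ depends on the schedule, and each of $P,Q,Q_{\log}$ is a fixed function of $\kappa(\gamma)$.*

*Proof.* The function $g$ is increasing and concave with $g(0)=0$, so $M/T\le g(M)/g(T)\le\mathbb I\{M>0\}$. This proves part 1. Part 2 follows from $g^{-1}(y)=2(e^y-1)$. For part 3, (2) gives $M=\#\{j:x_j>1/\kappa(\gamma)\}$ and $T=\#\{j:x_j>0\}$, and the scores do not involve the schedule. ∎

From now on the noise is Gaussian and $\kappa(1)=\infty$. In the near-orthogonal model, $E^c$ is the event that $Y$ is the largest of $V$ i.i.d. variables, so $\Pr(E^c)=1/V$.

**Temporal compression.** The linear trajectory $(1-\gamma)u_i+\gamma z$ has $\kappa(\gamma)=\gamma/(1-\gamma)$. On it, the source stays top-1 until time $\gamma^*=1/(1+1/\kappa^*)$.

**Proposition 3 (First overtaking).** *Fix a source. The following hold in each of the three models.*

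1. *For every $\delta\in(0,1)$,*
$$\Pr\Big[1-\gamma^*>2\sqrt{\ln(N/\delta)/\Delta}\Big]\le\delta,\qquad \operatorname{Var}\gamma^*\le\frac{\pi^2}{4\Delta}.\tag{7}$$
2. *With $X^*=\max_jX_j$ and $m=\mathbb EX^*$,*
$$\Big|P_{\rm raw}(\kappa)-\Phi\Big(\frac{\sqrt d}{\kappa}-m\Big)\Big|\le\varepsilon:=\frac{\operatorname{Var}X^*}{2\sqrt{2\pi e}}.\tag{8}$$
3. *$P_{\rm raw}$ is continuous and strictly decreasing, and $\mathbb E[\kappa^*\mid\kappa^*<\infty]=\infty$.*

The proof is in Appendix A.1. Suppose that $\max_ja_{ij}$ is bounded away from $1$. Then (7) and Chebyshev's inequality place the 90%–10% transition in a window of width $O(d^{-1/2})$, within the last $O(\sqrt{\ln V/d})$ of the trajectory. In [1], this width is derived only for the near-orthogonal model.

If $P_{\rm raw}(\kappa_p)=p$ and $\varepsilon<p<1-\varepsilon$, then (8) reads
$$m+\Phi^{-1}(p-\varepsilon)\le\sqrt d/\kappa_p\le m+\Phi^{-1}(p+\varepsilon).$$
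In the near-orthogonal model, this is the quantile bound of [1, App. A.7] behind their formulas for the location and width of the transition. There $m$ is the expected maximum of $N$ independent standard Gaussians, which is classically asymptotic to $\sqrt{2\ln N}$ [12].

### 3.3 Retention Predictions

**Noise decoupling.** Condition on the source and on $Y=y$. By (4),
$$M=\sum_jA_j,\qquad T=\sum_jB_j,\qquad A_j=\mathbb I\{X_j>y+h\}\le B_j=\mathbb I\{X_j>y\}.$$
In every model, the conditional means are $\mu=\sum_j\Pr[X_j>y+h]$ and $\nu=\sum_j\Pr[X_j>y]$. In the independent-residual model, the pairs $(A_j,B_j)$ are independent across $j$, so
$$P_{\rm raw}(\kappa)=\int\phi(y)\prod_j\Pr[X_j\le y+h]\,dy.$$
The predictions of [1] for $Q$ and $Q_{\log}$ substitute $(\mu,\nu)$ for $(M,T)$. The next result bounds the error of that substitution.

**Proposition 4 (Prediction errors).** *Let $(A_j,B_j)$ be finitely many independent pairs of indicators with $A_j\le B_j$. Let their sums $M,T$ have means $\mu$ and $\nu>0$, and put $J=g(\mu)-\mathbb Eg(M)$. Then $0\le J\le1/(\mu+1)$, and*
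$$\Big|\mathbb E\Big[\frac MT\Bigm|T>0\Big]-\frac\mu\nu\Big|\le\frac1{\nu+1},\tag{9}$$
$$\Big|\mathbb E\Big[\frac{g(M)}{g(T)}\Bigm|T>0\Big]-\frac{g(\mu)}{g(\nu)}\Big|\le\frac{J+(\nu+1)^{-1/2}}{g(\nu)}.\tag{10}$$
*If the pairs are identically distributed, the left side of (9) is zero.*

The proof is in Appendix A.2. Averaging (9) and (10) over the law of $(i,Y)$ given $E$ bounds the errors of the predicted curves.

In the near-orthogonal model, $\mu=N\bar\Phi(y+h)$ and $\nu=N\bar\Phi(y)$. The density of $Y$ given $E$ is $\frac VN\phi(y)(1-\Phi(y)^N)$. These values give the formulas of [1, Eq. (17)], and the last sentence of Proposition 4 shows that the formula for $Q$ is exact.

## 4 Comparison with the Original Proof

**Strength.** Sections 3.1 and 3.2 recover the corresponding statements of [1] with the same constants, under the same or weaker hypotheses. Appendix A.3 checks that (9) and (10) imply the two error bounds of [1] for all $\mu$ and $\nu$.

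**Simplicity.** Table 1 lists what each proof uses. The last three rows account for most of the saving.

*Table 1. Ingredients of the two proofs.*

| Statement | Proof in [1] | Proof here |
|---|---|---|
| Threshold law | Split on a sign; limit at the endpoint | Eq. (1) |
| Gaussian formulas | Variance calculation; separate decomposition; antipodal case | Eq. (1) |
| Preservation, ordering, Eq. (8) | Union bound, concavity, Taylor's theorem | The same |
| Order of the time window | Surrogate; probit approximation; quantile inversion; expansion | Eq. (6) and a variance bound |
| Linear prediction | Variance and covariance; expansion of $1/T$; conditioning correction | Lemma 1, twice |
| Jensen gap | Split at $\mu=1$; generating function; explicit integral | Lemma 1, once |
| Logarithmic prediction | Truncation at $T=\nu/2$; derivative bound; Chernoff bound; conditioning correction | The same estimate and one identity |

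## 5 Conclusion

Token competition is a count of linear scores above the level $1/\kappa$. The thresholds, the Gaussian formulas and the compression of the transition follow from this description. With independent residuals, removing one competitor from the count controls both retention predictions.

## Limitations

Taken alone, Proposition 1 of [1] amounts to solving a linear inequality. Our proof of it removes a case distinction but uses the same idea, and we do not claim a substantial simplification of that statement by itself. Like the bounds it replaces, Proposition 4 assumes independent residuals and does not control the effect of their correlations. We do not revisit the auxiliary discussions in [1] of Euclidean decoding, spherical or mask-biased noising, and shared components, or its experiments.

## References

[1] Z. Jia, P. Zhang, G. Li, D. Wu, Y. Fu, S. Li, B. Shi, and S. Weng, "LLaCO: Continuous diffusion for large language models with competition-aware semantic scheduling," arXiv:2610.32604, 2026.

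[2] P. Pynadath, J. Shi, and R. Zhang, "CANDI: Hybrid discrete-continuous diffusion models," arXiv:2510.22510, 2025.

[3] J. Deschenaux and C. Gulcehre, "Language modeling with hyperspherical flows," arXiv:2605.11125, 2026.

[4] D. Oba, S. Mizuki, H. Takamura, and N. Okazaki, "SwaFlow: A fully open suite for studying Riemannian flow language models across training and scale," arXiv:2611.38244, 2026.

[5] S. Loyka, V. Kostina, and F. Gagnon, "Error rates of the maximum-likelihood detector for arbitrary constellations: Convex/concave behavior and applications," arXiv:0911.3921, 2009.

[6] J.-P. Tillich and G. Zémor, "The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[7] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

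[8] L. H. Y. Chen, "Poisson approximation for dependent trials," *Ann. Probab.*, vol. 3, 1975.

[9] M. T. Chao and W. E. Strawderman, "Negative moments of positive random variables," *J. Amer. Statist. Assoc.*, vol. 67, 1972.

[10] B. Dai and C. Li, "RankSEG: A consistent ranking-based framework for segmentation," arXiv:2206.13086, 2022.

[11] Z. Wang and B. Dai, "RankSEG-RMA: An efficient segmentation algorithm via reciprocal moment approximation," arXiv:2510.15362, 2025.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Ch. 2.

## Appendix A: Details of Theoretical Analysis

### A.1 First Overtaking

This section proves Proposition 3. Put $D=X^*-Y$, so that $1/\kappa^*=\max(D,0)/\sqrt d$.

**Location and width.** Since $1-\gamma^*\le1/\kappa^*$, the first bound in (7) follows from (6) at $\kappa=L_\delta$.

In each model, the scores are linear forms of norm at most $\sqrt{2/\Delta}$ in a standard Gaussian vector $G$. Hence $\gamma^*=1/(1+\max(0,\max_jx_j))=F(G)$, where $F$ is $\sqrt{2/\Delta}$-Lipschitz and smooth off finitely many hyperplanes. Take an independent copy $G'$, and let $G_\theta=G\cos\theta+G'\sin\theta$. For each $\theta$, the vector $G_\theta$ and its derivative $\dot G_\theta$ are independent standard Gaussians. Almost surely, $F(G')-F(G)=\int_0^{\pi/2}\nabla F(G_\theta)^\top\dot G_\theta\,d\theta$. By Cauchy–Schwarz,
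$$2\operatorname{Var}\gamma^*=\mathbb E\big(F(G')-F(G)\big)^2\le\frac\pi2\int_0^{\pi/2}\mathbb E\|\nabla F(G_\theta)\|^2\,d\theta\le\frac{\pi^2}{2\Delta}.$$

**Probit law.** Since $Y$ is independent of $X^*$, we have $P_{\rm raw}=\Pr[D\le h]=\mathbb E\,\Phi(h-X^*)$. As in [1], expand around $X^*=m$. The linear term has mean zero and $|\Phi''|\le(2\pi e)^{-1/2}$, which gives (8).

**Infinite mean.** The density of $D$ is $t\mapsto\mathbb E\,\phi(t-X^*)$, which is continuous and positive. So $\Pr[D\le\sqrt d/\kappa]$ is continuous and strictly decreasing in $\kappa$. Moreover, $\mathbb E[\sqrt d/D\mid D>0]=\infty$, because $\int_0^1dt/t$ diverges. ∎

### A.2 Leave-One-Out Counting

This section proves Proposition 4. We read $0/0$ as $0$.

**Lemma 1 (Leave one out).** *For independent pairs of indicators $A_j\le B_j$ with sums $M$ and $T$,*
$$\mathbb E\frac MT=\sum_j\mathbb EA_j\cdot\mathbb E\frac1{T-B_j+1}\ \ge\ \mathbb EM\cdot\mathbb E\frac1{T+1}.$$

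*Proof.* Since $A_j=1$ forces $B_j=1$, we have $A_j/T=A_j/(T-B_j+1)$. The variable $T-B_j$ is independent of $A_j$ and is at most $T$. ∎

**Linear ratio.** Let $\ell=\mathbb E[M/T\mid T>0]$. Lemma 1 and Jensen's inequality give $\ell\ge\mathbb E[M/T]\ge\mu/(\nu+1)$. The same argument for the pairs $(B_j-A_j,B_j)$ gives $1-\ell\ge(\nu-\mu)/(\nu+1)$. Thus
$$\frac{\mu}{\nu+1}\le\ell\le\frac{\mu+1}{\nu+1}.$$
Since $\mu\le\nu$, this interval also contains $\mu/\nu$, which proves (9).

For identically distributed pairs, $c=\mathbb E[1/(T-B_j+1)]$ does not depend on $j$. The identity in Lemma 1 gives $\mathbb E[M/T]=c\mu$ and $\Pr[T>0]=\mathbb E[T/T]=c\nu$, so $\ell=\mu/\nu$.

**Logarithm of a count.** Let $S$ be either $M$ or $T$, with mean $\lambda$. The variable $S+1$ is also a sum of independent indicators, one of them constant. Using it as both numerator and denominator in Lemma 1 gives $1\ge(\lambda+1)\,\mathbb E[1/(S+2)]$. Hence $W_S=g(S)-g(\lambda)=\ln\frac{S+2}{\lambda+2}$ satisfies
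$$\mathbb Ee^{W_S}=1,\qquad \mathbb Ee^{-W_S}\le1+\frac1{\lambda+1}.$$
For real $w$, we have $1-e^{-w}\le w\le e^w-1$ and $w^2\le e^w+e^{-w}-2$. Taking expectations gives
$$0\le-\mathbb EW_S\le\frac1{\lambda+1},\qquad \mathbb EW_S^2\le\frac1{\lambda+1}.\tag{11}$$
In particular, $J=-\mathbb EW_M$ lies in $[0,1/(\mu+1)]$.

**Logarithmic ratio.** Let $\bar R=\mathbb E[g(M)/g(T)\mid T>0]$. Define $R=g(M)/g(T)$ when $T>0$, and $R=\bar R$ when $T=0$. This choice removes the conditioning, since $\mathbb ER=\bar R$. Also $0\le R\le1$, and $R\,g(T)=g(M)$ holds everywhere, because $T=0$ forces $M=0$. Taking expectations in this identity gives
$$\bar R\,g(\nu)-g(\mu)=-J-\mathbb E[RW_T].$$
By (11), $|\mathbb E[RW_T]|\le(\mathbb EW_T^2)^{1/2}\le(\nu+1)^{-1/2}$. Dividing by $g(\nu)$ proves (10). ∎

### A.3 Recovering the Original Bounds

This section is needed only for comparison. Let $\omega=\Pr[T>0]$. In [1, App. A.5], the left sides of (9) and (10) are bounded, respectively, by
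$$\min\Big\{1,\frac{\nu^{-1}+1-\omega}{\omega}\Big\}\quad\text{and}\quad\min\Big\{1,\ \frac{J+\sqrt\nu/(2+\nu/2)}{\omega\,g(\nu)}+\frac{e^{-\nu/8}+1-\omega}{\omega}\Big\}.$$
The accompanying estimates are $J\le1$, and $J\le1/\mu$ for $\mu\ge1$. Both follow from $J\le1/(\mu+1)$.

**Linear bound.** We have $1/(\nu+1)<\min\{1,1/\nu\}$ and $\omega\le1$, so (9) is strictly stronger.

**Logarithmic bound.** The error is at most $1$, since it is a difference of two numbers in $[0,1]$. It remains to compare with the second entry of the minimum.

If $\nu\ge4$, then $\sqrt\nu/(2+\nu/2)\ge\nu^{-1/2}>(\nu+1)^{-1/2}$, so the right side of (10) is below that entry.

If $\nu<4$, the inequality $w^2\le e^w+e^{-w}-2$ at $w=g(\nu)$ gives $g(\nu)^2\le\nu^2/(2\nu+4)\le\nu/3$. That entry is then at least $\sqrt3/4+e^{-1/2}>1$, so the original bound is the trivial value $1$. ∎
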